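# Ambiguity Determines the Cost of Large Margin Training for Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Large margin training of a hidden Markov model from unaligned transcripts is a non-convex problem. Existing methods either make it convex by fixing the alignments or stop without a global guarantee. We determine the cost of solving it globally. Let $A$ be the number of alignments of a transcript, and let $\kappa=G^2/(\lambda\epsilon)$ be the usual iteration count of convex bundle methods. An $\epsilon$-optimal solution can be found in time $A^{O(\kappa)}$, up to polynomial factors. Under the Gap Exponential Time Hypothesis, time $A^{\Omega(\kappa)}$ is necessary for every choice of the two trellises of a binary task, with an absolute constant in the exponent. The proof shows that any trellis with $A$ paths maps linearly onto an approximate cube of dimension $\Omega(\log A)$. For Gaussian HMM classifiers we obtain a complete division of topologies into four complexity classes.

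## 1. Introduction

A hidden Markov model (HMM) for speech or handwriting is normally trained from transcripts. A transcript lists the units in a signal, but it does not say which state produced each frame. Discriminative training must therefore choose the parameters and the alignments together.

When alignments are supplied, large margin training is convex. A bundle method reaches accuracy $\epsilon$ in $O(\kappa)$ iterations, where $\kappa=G^2/(\lambda\epsilon)$, $\lambda$ is the regularization weight and $G$ bounds the subgradients (Teo et al., 2007). Sha and Saul (2007) return to this case by taking alignments from a generative model.

Do and Artières (2009) argued that the original problem should be solved instead. They gave a non-convex bundle method that also stops after $O(\kappa)$ iterations, and it performed well in experiments. Its stopping rule uses a cutting plane model that need not lie below the objective, so it does not bound the distance to the optimum. This leaves open what global training costs, and which HMM topologies make it expensive.

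We answer both questions in terms of the *ambiguity* $A$, the largest number of paths that carry one transcript. The lower bounds assume the Gap Exponential Time Hypothesis (Gap-ETH). We prove the following.

- Global training takes time $A^{\Theta(\kappa)}$. The lower bound holds separately for every pair of trellises, with an absolute constant. No structural property of a trellis other than a small number of paths helps in the worst case.
- On data with margin $\gamma$, fitting the model takes time $A^{\Omega(1/\gamma^2)}$ under any training criterion. For large $A$, this holds even if a training error of 49% is accepted. A convex kernel method learns from the same data in time $A^{O(1/\gamma)}$.
- For a fixed Gaussian HMM classifier on sequences of length at most $T$, the cost is polynomial, $2^{\Theta(\kappa)}$, $T^{\Theta(\kappa)}$ or $2^{\Theta(\kappa T)}$. The state graph determines which case applies.

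Section 2 states the problem and reviews earlier work. Section 3 gives the algorithms, which adapt known techniques. Section 4 contains the main result, the lower bound for every trellis. Section 5 treats the topologies used for speech and handwriting.

## 2. Large Margin Training on a Trellis

### 2.1. Structured outputs with hidden alignments

A *trellis* is a directed acyclic graph with one source and one sink. A *path* always runs from the source to the sink. Each training example $i=1,\dots,K$ has a set $P_i$ of paths, of which a nonempty subset $Z_i$ carries the correct label.

Each edge has a feature vector and a fixed offset, both depending on the example. Their sums along a path $z$ are $\Phi_i(z)$ and $o_i(z)$, and the score of the path is

$$g_i(z,\mathbf w)=\langle \mathbf w,\Phi_i(z)\rangle+o_i(z).$$

The classifier returns the label of a best path, and ties between labels count as errors. Given losses $\Delta_i(z)\ge0$ that vanish on $Z_i$, the objective is

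$$f(\mathbf w)=\frac\lambda2\|\mathbf w\|^2+\frac1K\sum_{i=1}^K\Big[\max_{z\in P_i}\big(g_i(z,\mathbf w)+\Delta_i(z)\big)-\max_{z\in Z_i}g_i(z,\mathbf w)\Big].\tag{1}$$

This is the objective of Do and Artières, with linear scores and an averaged risk. As usual, we assume that $Z_i$ is the path set of a trellis and that the first maximum can be computed in polynomial time. The lower bounds use the zero-one loss.

*Training* means finding $\mathbf w$ with $f(\mathbf w)\le\min f+\epsilon$. Let $G$ bound $\|\Phi_i(z)-\Phi_i(z')\|$ for all $i$ and all $z,z'\in P_i$. We put

$$A=\max_i|Z_i|,\qquad \kappa=\frac{G^2}{\lambda\epsilon}.$$

The risk is $G$-Lipschitz. Comparison with $\mathbf w=0$ therefore shows that every minimizer has norm at most $2G/\lambda$.

A *binary architecture* is a pair of trellises $(H_+,H_-)$, one for each class, shared by all examples and used with zero offsets. Its ambiguity is the larger of the two path counts. Data have *margin* $\gamma$ if, for some $\mathbf w\ne0$, the correct class wins by at least $\gamma G\|\mathbf w\|$ on every example.

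### 2.2. The case of continuous density HMMs

We treat each mixture component as a separate state, and let $N$ be the number of states. For Gaussians with a fixed common covariance, the linear parameterization scores a state sequence $\mathbf s$ by

$$\sum_t\langle\mu_{s_t},x_t\rangle+\sum_{t>1}\alpha_{s_{t-1}s_t}.\tag{2}$$

Thus $\Phi$ consists of $\sum_t e_{s_t}\otimes x_t$ and the transition counts, where $e_s$ denotes a coordinate vector.

Do and Artières center the regularizer at a baseline model $\mathbf w^0$ in their speech experiments. Measuring parameters from $\mathbf w^0$ gives (1) with $o_i(z)=\langle\mathbf w^0,\Phi_i(z)\rangle$. We regard $\mathbf w^0$ as part of the input.

### 2.3. Earlier work on the training problem

Methods for (1) include the concave-convex procedure (Yu & Joachims, 2009) and the bundle method above. Recent work on difference-of-convex programs strengthens the type of stationary point reached (Feng & Yuan, 2026), but does not give global accuracy. Multiple-instance learning is the special case of parallel edges. Fitting a halfspace in that setting is NP-hard (Diochnos et al., 2012). That result does not describe the dependence on the margin or on the trellis.

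The closest tight bounds concern agnostic learning of a halfspace, with no hidden structure. Proper learning with margin $\gamma$ takes time exponential in $1/\gamma^2$ (Diakonikolas et al., 2019; Manurangsi, 2020), while a kernel method has an exponent close to $1/\gamma$ (Shalev-Shwartz et al., 2011). We borrow the idea of enumerating the updates of an online algorithm from the first of these papers. Our kernel method follows the approach of the last, and that of Klivans and Servedio (2008).

Our lower bound requires a way to store $\Omega(\log A)$ independent choices in an arbitrary trellis. The Sauer–Shelah lemma provides only $\Omega(\log A/\log E)$ choices, where $E$ is the number of edges. This is a constant for a left-right HMM with a fixed number of states. The same logarithmic loss appears in the regret bounds of Fan et al. (2025), who show that it is unavoidable for general set systems. Lemma 4.1 removes it for trellises.

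## 3. Global Optimization Algorithm

If the optimal alignments were known, a stochastic subgradient method would consult only $O(\kappa)$ of them. Algorithm 1 tries every possibility for those that it consults. The step sizes and averaging weights are those of Lacoste-Julien et al. (2012).

**Algorithm 1** Branching subgradient method

1. Put $M=\lceil16\kappa\rceil$. Draw $i_1,\dots,i_M$ independently and uniformly from $\{1,\dots,K\}$.
2. For each $(z_1,\dots,z_M)\in Z_{i_1}\times\dots\times Z_{i_M}$, start from $\mathbf w_1=0$ and repeat the following for $t=1,\dots,M$:
   - Find $\hat z_t\in P_{i_t}$ maximizing $g_{i_t}(\cdot,\mathbf w_t)+\Delta_{i_t}$.
   - Put $a_t=\Phi_{i_t}(\hat z_t)-\Phi_{i_t}(z_t)$.
   - Put $\mathbf w_{t+1}=\mathbf w_t-\frac{2}{\lambda(t+1)}(\lambda\mathbf w_t+a_t)$.
3. For each run, form $\bar{\mathbf w}=\frac{2}{M(M+1)}\sum_{t=1}^Mt\,\mathbf w_t$. Return the $\bar{\mathbf w}$ with the smallest value of $f$.

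### Convergence analysis

**Theorem 3.1.** *With probability at least $1/2$, Algorithm 1 returns a point within $\epsilon$ of the global minimum value of (1). Its running time is $A^{\lceil16\kappa\rceil}$ times a polynomial in $\kappa$ and the input size.*

*Proof.* Let $\mathbf w^*$ minimize $f$, and let $z_i^*$ be a best path in $Z_i$ at $\mathbf w^*$. Define $\tilde f$ by replacing the second maximum in (1) with $g_i(z_i^*,\mathbf w)$. Then $\tilde f$ is $\lambda$-strongly convex, $\tilde f\ge f$, and $\tilde f(\mathbf w^*)=f(\mathbf w^*)$.

Consider the run with $z_t=z^*_{i_t}$ for all $t$. Given the past, the expectation of $\lambda\mathbf w_t+a_t$ is a subgradient of $\tilde f$ at $\mathbf w_t$. Each $\mathbf w_{t+1}$ is a convex combination of $\mathbf w_t$ and $-a_t/\lambda$, so $\|\lambda\mathbf w_t+a_t\|\le2G$.

Put $D_t=\mathbb E\|\mathbf w_t-\mathbf w^*\|^2$. Expanding $D_{t+1}$ and using strong convexity gives

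$$\mathbb E\tilde f(\mathbf w_t)-f(\mathbf w^*)\le\frac{\lambda(t-1)}4D_t-\frac{\lambda(t+1)}4D_{t+1}+\frac{4G^2}{\lambda(t+1)}.$$

Multiply by $t$ and sum. The distance terms telescope, and convexity yields

$$\mathbb E\tilde f(\bar{\mathbf w})-f(\mathbf w^*)\le\frac{8G^2}{\lambda(M+1)}\le\frac\epsilon2.$$

Since $\tilde f(\bar{\mathbf w})\ge f(\bar{\mathbf w})\ge f(\mathbf w^*)$, Markov's inequality finishes the proof. □

A stronger bound on the features removes the dependence on sequence length from the base. Suppose that example $i$ has $T_i$ frames, and that every frame contributes features of norm at most $G_1/(2T_i)$ in (2). At each step, also sample a frame and branch only on its state and the preceding state. Multiplying that frame's features by $T_i$ gives an unbiased replacement for $\Phi_i(z_i^*)$. The same proof then gives $N^{O(G_1^2/\lambda\epsilon)}$ runs. For nearly orthogonal frames, $G_1$ can exceed $G$ by a factor of order $\sqrt{T_i}$.

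### A convex alternative

A learner that does not have to return parameters of the given model can achieve a smaller exponent.

**Theorem 3.2.** *On any sequence of examples with margin $\gamma\le1$ for a binary architecture of ambiguity $A$, a kernel perceptron makes at most $16A^2(2A)^{4/\gamma}$ mistakes. Each kernel value is a signed sum of at most $4A^2$ exponentials.*

*Proof.* Scale so that $G=1$ and the separating vector $\mathbf w$ has norm 1. In each example, subtract the features of one fixed path from those of all paths. All feature vectors then have norm at most 1.

Put $\beta=\ln(2A)/\gamma$, and let $\chi$ be the feature map of the kernel $e^{\beta\langle a,a'\rangle}$. Represent an example by

$$\Theta=\sum_{z\in H_+}\chi(\Phi(z))-\sum_{z\in H_-}\chi(\Phi(z)).$$

Let $y=\pm1$ be its class and $F\ge-1$ the score of that class. Then

$$y\langle\chi(\mathbf w),\Theta\rangle\ge e^{\beta F}(1-Ae^{-\beta\gamma})\ge e^{-\beta}/2.$$

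Also $\|\chi(\mathbf w)\|\,\|\Theta\|\le2Ae^\beta$. The perceptron theorem bounds the number of mistakes by $(4Ae^{2\beta})^2$. □

For $A\ge2$, the standard online-to-batch conversion gives any fixed test error in time $A^{O(1/\gamma)}$, up to polynomial factors.

## 4. A Matching Lower Bound for Every Trellis

We reduce from not-all-equal satisfiability. A *formula* has $m$ clauses of three literals each, over variables with values $\pm1$. Literals may repeat, and each variable occurs between 1 and $D$ times. A clause is violated when its three literals are equal. The formula is *far* if every assignment violates at least $\delta_0m$ clauses.

For suitable constants $D$ and $\delta_0$, distinguishing satisfiable formulas from far ones is NP-hard (Arora et al., 1998; Papadimitriou & Yannakakis, 1991). We use the following quantitative assumption.

**Gap-ETH.** *For some constants $D,\delta_0,\rho>0$, no randomized algorithm makes this distinction in time $O(2^{\rho m})$.*

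This form follows from the usual statement for 3SAT (Dinur, 2016; Manurangsi & Raghavendra, 2017) by the standard linear-size reductions. We fix $D$ and $\delta_0$ so that both statements apply. Constants depending only on $D$, $\delta_0$ and $\rho$ are called absolute.

Lemma 4.1 shows that decoding on any trellis can approximate an $\ell_1$ norm in dimension $\Omega(\log A)$. Theorem 4.1 uses this norm to test many clauses with one example. Corollary 4.1 converts the reduction into bounds on running time.

### A cube in every trellis

**Lemma 4.1.** *For each $\delta\in(0,1)$ there is $c_\delta>0$ with the following property. Given a trellis with $A\ge2$ paths, one can compute in polynomial time an integer $n\ge c_\delta\log A$ and edge vectors in $\mathbb Q^n$ whose path sums $\Psi(z)$ lie in $[-1,1]^n$ and satisfy*

$$(1-\delta)\|u\|_1\le\max_z\langle u,\Psi(z)\rangle\le\|u\|_1\qquad\text{for all }u\in\mathbb R^n.\tag{3}$$

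The construction covers an initial segment of the integers by aligned intervals, as in online $q$-adic covering (Januszewski et al., 1996). In a trellis, a vertex may have many predecessors, and paths that we do not intend to use cannot be removed. The invariant below keeps all of these paths close to the cube.

*Proof.* Put $b=\lceil2/\delta\rceil$, and delete vertices that lie on no path. We may assume that out-degrees are at most two. To achieve this, replace the edges leaving a vertex by a binary tree. An original edge later receives the sum of the vectors along its branch.

For an integer $x\ge0$, let $\mathrm{dig}(x)=(x_0,x_1,\dots)$ be its digits in base $b$. For $p\ge1$, let $j(p)$ be the position of the leading digit. Define $\mathrm{Box}(p)$ to be the set of nonnegative integer vectors $s$ with

$$s_i\le b\quad(i<j(p)),\qquad s_{j(p)}\le p_{j(p)},\qquad s_i=0\quad(i>j(p)).$$

These sets increase with $p$. Define also the potential $\varphi(p)=\sum_ip_i(2b)^i$, which is integer valued and strictly increasing.

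We label the edges backwards from the sink, and assign a positive integer $p(v)$ to each vertex $v$. Let $A(v)$ count the routes from $v$ to the sink, and let $S(v)$ be the set of their label sums. We maintain

$$\{\mathrm{dig}(x):0\le x<p(v)\}\subseteq S(v)\subseteq\mathrm{Box}(p(v)),\qquad A(v)\le\varphi(p(v))^{2b}.\tag{4}$$

At the sink, take $p(v)=1$. If $v$ has one outgoing edge, label it $0$ and copy the integer from its endpoint.

Now suppose that $v$ has two outgoing edges, whose endpoints carry integers $p\ge q$. Put $j=j(q)$ and $d=q_j$. Label the first edge $0$. Label the second edge with the vector $t$ given by

$$t_i=0\quad(i<j),\qquad t_j=\max(0,p_j-d+1),\qquad t_i=p_i\quad(i>j).$$

Set $p(v)=p^+=b^j(\lfloor p/b^j\rfloor+1)$. We check the three parts of (4).

*Covering.* Integers below $p$ are covered through the first edge. An integer $x$ with $p\le x<p^+$ has the same digits as $p$ in positions $j$ and above. Hence $\mathrm{dig}(x)-t$ has entry $\min(p_j,d-1)$ in position $j$ and zeros above it. It is the digit vector of an integer below $db^j\le q$. So $x$ is covered through the second edge.

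*Containment.* Sums through the first edge lie in $\mathrm{Box}(p)\subseteq\mathrm{Box}(p^+)$. A sum through the second edge has entries at most $b$ below position $j$. Its entry in position $j$ is at most $\max(d,p_j+1)\le b$, and its higher entries are the digits of $p$.

If $j<j(p)$, this sum lies in $\mathrm{Box}(p)$. If $j=j(p)$, then $d\le p_j$ and $p^+=(p_j+1)b^j$, so it lies in $\mathrm{Box}(p^+)$. This includes the case $p_j+1=b$, where the leading position moves up by one.

*Counting.* The digits below position $j$ contribute less than $(2b)^j/2$ to the potential. Passing from one multiple of $b^j$ to the next raises the potential by at least $(2b)^j$. Therefore

$$\varphi(p^+)\ge\varphi(p)+\tfrac12(2b)^j\ge\varphi(p)+\frac{\varphi(q)}{2b},$$

where the last step uses $\varphi(q)\le b(2b)^j$. Since $\varphi(p)\ge\varphi(q)$, the binomial theorem gives

$$\varphi(p^+)^{2b}\ge\varphi(p)^{2b}+\varphi(p)^{2b-1}\varphi(q)\ge\varphi(p)^{2b}+\varphi(q)^{2b}\ge A(v).$$

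This proves (4). We also have $p^+\le p+q$, so $p(v)\le A(v)$ and all the integers have polynomially many digits.

Let $p$ be the integer at the source, and put $n=j(p)$. By (4), $A\le(2b)^{2b(n+1)}$.

Suppose that $n\ge1$, and keep only the first $n$ coordinates. The path sums then include $\{0,\dots,b-1\}^n$ and lie in $[0,b]^n$. Apply the map $s\mapsto2s/b-\mathbf 1$, placing the constant term on the edges that leave the source. The new sums lie in $[-1,1]^n$ and include $\{-1,1-2/b\}^n$. This gives (3).

If $n=0$, use dimension one instead. Choose an edge that lies on some paths but not on all, label it $2$, and subtract $1$ at the source. In both cases the dimension is at least $\log A/(4b\log 2b)$. □

### The reduction

**Theorem 4.1.** *There are absolute constants $c,\eta>0$ with the following property. Take any binary architecture of ambiguity $A\ge2$, any $0<\gamma\le c$, and any formula with*

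$$m\le c\,\gamma^{-2}\log A$$

*clauses. In randomized polynomial time one can construct a training set for this architecture such that:*

1. *If the formula is satisfiable, the training set has margin $\gamma$.*
2. *If the formula is far, then with probability at least $0.9$ every parameter vector, of any norm, has training error greater than $\eta$.*

*Moreover, $\eta$ may be replaced by any constant below $1/2$, provided that $A$ is large enough in terms of that constant.*

*Proof.* Assume that $H_+$ has $A$ paths. Apply Lemma 4.1 to it with $\delta=\delta_0/28$, and write $h(u)$ for the maximum in (3). Shorter vectors $u$ are padded with zeros.

Given at most $n$ linear forms $L_j$ and one further linear form $\Lambda$, we can build an example with class scores

$$F_+=h\big(L_1(\mathbf w),L_2(\mathbf w),\dots\big),\qquad F_-=\Lambda(\mathbf w).$$

An edge of $H_+$ with vector $\psi$ receives the coefficient vector of $\sum_j\psi_jL_j$ as its features. The edges leaving the source of $H_-$ receive the coefficient vector of $\Lambda$, and its other edges receive $0$.

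*The examples.* Put $r=\min(m,\max(1,\lfloor n/7\rfloor))$. The parameters are one coordinate $w_v$ for each variable and an extra coordinate $w_0$. Put $\tau=w_0/\lceil\sqrt r\rceil$.

A *block* is a set of $r$ clauses. Write the literals of its $j$th clause as linear forms $\ell_{j1},\ell_{j2},\ell_{j3}$, each equal to some $\pm w_v$. Let $S_j$ be their sum. The block gives ten examples:

| Indices | Class | $L_j$, for $j=1,\dots,r$ | $\Lambda$ |
|---|---|---|---|
| $i=1,2,3$ | $+$ | $\ell_{ji}$ | $(1-2\delta)r\tau$ |
| $i=1,2,3$, both signs | $-$ | $\tau\pm\ell_{ji}$ | $\sum_jL_j+\delta r\tau$ |
| one example | $-$ | $S_j$ | $(1+\delta)r\tau$ |

If $n\ge7$, we merge the examples of each class by concatenating their lists $(L_j)$ and adding their forms $\Lambda$. The block then gives two examples. The training set uses $\lceil3m/\zeta^2\rceil$ independent uniformly random blocks, for a constant $\zeta>0$ chosen below.

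*Satisfiable formulas.* Let $(w_v)$ be a satisfying assignment and let $\tau=1$. Then $|\ell_{ji}|=|S_j|=1$ and $\tau\pm\ell_{ji}\ge0$. By (3), the correct class wins by at least $\delta r$ on every example, merged or not. There are at most $3m$ variables, so $\|\mathbf w\|\le3\sqrt m$.

Consider one unmerged example and any $\psi\in[-1,1]^r$. In $\sum_j\psi_jL_j$, the coefficient of $w_0$ has absolute value at most $\sqrt r$. The squares of the other coefficients sum to at most $3Dr$. It follows that all paths, in both classes, have features of norm at most $3\sqrt{Dr}$. Merging multiplies this bound by at most seven.

We may thus take $G=42\sqrt{Dr}$, and the margin is at least

$$\frac{\delta}{126\sqrt D}\sqrt{\frac rm}.$$

Either $r=m$, or $r\ge n/14\ge c_\delta\log A/14$. In both cases the margin is at least $\gamma$ when $c$ is small enough.

*Far formulas.* Suppose that $\mathbf w$ classifies all the examples of one block correctly. Adding the inequalities within each class and using (3) gives

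$$\sum_{j,i}|\ell_{ji}|>3(1-2\delta)r\tau,\tag{5}$$

$$(1-\delta)\sum_j\Big(|S_j|+2\sum_i\max(|\ell_{ji}|,|\tau|)\Big)<7(1+\delta)r\tau.\tag{6}$$

Here we used $|\tau+\ell|+|\tau-\ell|=2\max(|\ell|,|\tau|)$. By (6), $\tau>0$, so we may scale $\mathbf w$ to make $\tau=1$.

Divide (6) by $1-\delta$ and subtract (5). Since $(1+\delta)/(1-\delta)\le1+3\delta$ and $2\max(|\ell|,1)-|\ell|=1+\big||\ell|-1\big|$, we obtain

$$\sum_j\Big(|S_j|+\sum_i\big||\ell_{ji}|-1\big|\Big)<(1+27\delta)r.\tag{7}$$

Round each $w_v$ to its sign, with zero rounded to $1$. By the triangle inequality, the $j$th term of (7) is at least the absolute value of the sum of the three rounded literals. That value is $1$ for a satisfied clause and $3$ for a violated one. The rounded assignment therefore violates fewer than $14\delta r=\delta_0r/2$ clauses of the block. Say that an assignment *passes* a block when this happens.

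For a far formula, a fixed assignment passes a random block with probability at most $\theta=e^{-\delta_0^2r/2}$, by Hoeffding's inequality for sampling without replacement. If $r=m$, we may take $\theta=0$. Apply Hoeffding's inequality again to the independent blocks, and take a union bound over assignments. Except with probability $2^{3m}e^{-6m}<0.1$, no assignment passes more than a fraction $\theta+\zeta$ of the blocks.

On this event, every $\mathbf w$ makes an error in at least a fraction $1-\theta-\zeta$ of the blocks. Taking $\zeta=(1-e^{-\delta_0^2/2})/2$ gives training error at least $\zeta/10$, so $\eta=\zeta/11$ works.

For large $A$, each block gives two examples and $\theta$ is arbitrarily small. The training error is then at least $(1-\theta-\zeta)/2$. Choosing $\zeta$ small proves the last statement. □

**Corollary 4.1.** *Assume Gap-ETH. There is an absolute constant $c'>0$ such that, for every binary architecture of ambiguity $A\ge2$, no randomized algorithm does either of the following on all inputs, even with an additional polynomial factor in its running time:*

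1. *Find parameters with training error at most $\eta$ on data with margin $\gamma$, in time $A^{c'/\gamma^2}$.*
2. *Solve the training problem in time $A^{c'\kappa}$.*

*Proof.* Given a formula with $m$ large, choose $\gamma$ with $m\le c\gamma^{-2}\log A\le2m$, and apply Theorem 4.1. An algorithm of the first kind distinguishes satisfiable formulas from far ones in time $2^{O(c'm)}\mathrm{poly}(m)$. This contradicts Gap-ETH for small $c'$.

For the second statement, put $\lambda=\eta\gamma^2G^2$ and $\epsilon=\eta/2$. On data with margin $\gamma$, some vector of norm $1/(\gamma G)$ has zero risk, so $\min f\le\eta/2$. Since $f$ bounds the training error, an $\epsilon$-optimal point has error at most $\eta$. Here $\kappa=2/(\eta\gamma)^2$, so the claim follows from the first statement after decreasing $c'$. □

The first statement does not refer to any objective function. It applies to conditional likelihood and minimum classification error training as well as to (1). It also applies to learners that return parameters with small test error, since the test distribution may be uniform on the training set. For small $\gamma$, the convex method of Theorem 3.2 therefore has a smaller worst-case running time than every method that fits the model itself.

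## 5. Speech and Handwriting Topologies

Section 4 allows arbitrary features on the edges. In the Gaussian model (2), all states see the same frame and the parameters do not change over time. We now prove the lower bound under these restrictions, with constants that depend on the topology.

A *classification topology* consists of disjoint state graphs for at least two classes, each with initial and final states. We assume that the classes admit the same sequence lengths and that every state lies on an accepting path. Let $A(T)$ be the largest number of paths with one label and one length at most $T$.

There are four cases, as in the classification of automata by ambiguity (Weber & Seidl, 1991).

- **Exponential.** Some strongly connected component contains more than one cycle. Here $A(T)\le N^T$.
- **Polynomial.** There is no such component, but one cycle can reach another. A path is determined by its transitions between components and the time it spends in each, so $A(T)=O(T^N)$.
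- **Bounded.** Neither condition holds, and $A(T)\ge2$ for some $T$. A path meets at most one cycle, so $A(T)=O(1)$.
- **Unambiguous.** $A(T)\le1$ for all $T$.

We also consider the *phone loop*. It has at least three states, all transitions are allowed, and the transcript is the state sequence with consecutive repetitions merged.

**Lemma 5.1.** *Fix a classification topology or a phone loop, and let $A(T)\ge2$. There is an integer $n(T)=\Omega(\log A(T))$ such that the following objects exist for each $1\le n\le n(T)$: a length $T'\le T$, a label $y$, states $p\ne q$, a set of forbidden time-state pairs, and vectors $u_1,\dots,u_{T'}\in\mathbb Z^n$. With $\Gamma(\mathbf s)=\sum_te_{s_t}\otimes u_t$, they satisfy:*

1. *On the paths with label $y$ that avoid the forbidden pairs, $\Gamma$ takes exactly the values $\Gamma_0+(e_p-e_q)\otimes a$ with $a\in\{0,1\}^n$, for a fixed $\Gamma_0$.*
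2. *Every path of length $T'$ has $\|\Gamma\|\le\sqrt{Nn}$.*
3. *Some path $\pi$ of length $T'$ shares no state with any path labeled $y$.*

*Proof.* In each construction, $u_t=0$ except at certain marked times. At a marked time, all states other than $p$ and $q$ are forbidden. For a classification topology, $\pi$ is any path of another class.

For $n=1$, take two paths with the same label and length. Mark a time at which they occupy different states $p$ and $q$, and put $u_t=1$ there. This handles the bounded case and all bounded values of $T$.

In the exponential case, some state has two successors $p\ne q$ in its component. Extend these two transitions to closed walks, and repeat the walks until they have equal lengths. Consider accepting paths that make $n$ such walks in succession. Mark the first step of the $j$th walk and give it the vector $e_j$. Both states are available independently at each marked time, and $T'=O(n)$.

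In the polynomial case, let $L\ge N$ be a multiple of all cycle lengths. Choose $p$ on one cycle and a walk of length $L$ from $p$ to a state $q$ on another cycle. There are closed walks of length $L$ at both states, and there is no walk from $q$ to $p$.

Consider accepting paths that reach $p$ at a fixed time $t_0$ and are at $q$ at time $t_0+2^nL$. List $\{0,1\}^n$ as $a_0=0,a_1,\dots,a_{2^n-1}$. For $1\le j<2^n$, mark time $t_0+jL$ and give it the vector $a_j-a_{j-1}$. Any path that avoids the forbidden pairs is at $p$ for the first $j$ marked times and at $q$ for the others. Every $j$ occurs, which gives property 1.

For an arbitrary path, the marked times spent at a given state are consecutive, by the choice of $L$. The vectors collected at that state thus sum to some $a_j-a_i$. This gives property 2, and $T'=O(2^n)$.

For the phone loop, take $y=(pq)^n$ and $T'=3n$. Mark time $3j-1$ with the vector $e_j$. Each triple of frames may be aligned as $ppq$ or $pqq$, and $\pi$ stays at a third state. □

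The next reduction maximizes a convex quadratic over a cube. The same idea underlies the hardness of $\ell_1$ principal component analysis (McCoy & Tropp, 2011).

**Theorem 5.1.** *Fix a classification topology or a phone loop. There is $c>0$ such that, whenever $A(T)\ge2$ and $\kappa\ge1/c$, distinguishing satisfiable from far formulas with $m\le c\,\kappa\log A(T)$ clauses reduces to training the model (2). The resulting sequences have length at most $T$, the instance has $G^2/(\lambda\epsilon)\le\kappa$, and the reduction takes time polynomial in $m$ and $T$.*

*Proof.* Let $B$ be the matrix with one column per variable and the three rows

$$(\ell_1-\ell_2)/2,\qquad(\ell_2-\ell_3)/2,\qquad(\ell_3-\ell_1)/2$$

for each clause. Its absolute row sums are at most $1$ and its absolute column sums are at most $D$, so $\|B\|\le\sqrt D$. For an assignment $\xi$, the value $\|B\xi\|^2$ is twice the number of satisfied clauses. Let $\mathrm{opt}$ be the largest number of clauses that can be satisfied.

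Apply Lemma 5.1 with $n=\min(m,n(T))$. Split the columns of $B$ into $k\le4m/n$ groups $B_1,\dots,B_k$ of $n$ columns each, padding with zeros. Define $\omega_t\in\mathbb R^N$ by setting $\omega_t(s)=4$ if $\pi$ is at $s$ at time $t$. Otherwise, set $\omega_t(s)=-4$ for forbidden pairs and $0$ for the rest.

For each group $J$ and each sign, create an example with label $y$ and frames

$$x_t=(\pm\sigma B_Ju_t,\ \omega_t),$$

where $\sigma$ is a large scale factor. The baseline model has $\mu_s^0=(0,e_s)$ and zero transition weights. The offset of a path is therefore $\sum_t\omega_t(s_t)$.

The features that come from the first part of the frames have norm at most $\sigma\sqrt{DNn}$. The remaining features, including transition counts, have norm at most $R=5NT'$. For $\sigma\ge R$ we may take

$$G=4\sigma\sqrt{DNn},\qquad\lambda=G^2.$$

Every minimizer lies in the ball $\|\mathbf w\|\le2/G$. On this ball, $\mathbf w$ changes the score difference between two paths by at most $2$. Hence $\pi$ attains the first maximum in (1), and a path avoiding the forbidden pairs attains the second.

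With the maxima restricted in this way, dropping the remaining features changes the objective on the ball by at most $4R/G$. The contributions of $\Gamma(\pi)$ and $\Gamma_0$ then cancel between the two signs. With $C_0=4T'+1$, the objective becomes

$$C_0+\frac\lambda2\|\mathbf w\|^2-\frac{\sigma}{2k}\max_{\xi\in\{-1,0,1\}^{kn}}\big\langle\mathbf w,(e_p-e_q)\otimes B\xi\big\rangle.$$

For each $\xi$, the minimizing $\mathbf w$ lies in the ball. By convexity, the largest value of $\|B\xi\|^2$ is $2\,\mathrm{opt}$. It follows that

$$\Big|\min f-C_0+\frac{\mathrm{opt}}{32DNnk^2}\Big|\le\frac{4R}G.$$

Put $\epsilon=\delta_0m/(128DNnk^2)$, and choose $\sigma\ge R$ of polynomial size so that $4R/G\le\epsilon$. The term containing $\mathrm{opt}$ differs by at least $4\epsilon$ between satisfiable and far formulas. The value of $f$ at an $\epsilon$-optimal point therefore distinguishes them. Finally, $G^2/(\lambda\epsilon)=1/\epsilon=O(m/n)$, which is at most $\kappa$ for small enough $c$. □

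Table 1 combines Theorems 3.1 and 5.1. In the bounded case we fix $T$ and let $\kappa$ grow. In the polynomial case we fix a large $\kappa$ and take $T=2^{O(m/\kappa)}$. This also excludes running times that are polynomial in the input times an arbitrary function of $\kappa$. In the exponential case, $T=O(m)$ suffices for a constant $\kappa$, which gives NP-hardness without Gap-ETH.

*Table 1. Cost of global training for a fixed topology, up to polynomial factors and for $\kappa$ above a constant. Lower bounds on time assume Gap-ETH.*

| Topology | Cost | Example |
|---|---|---|
| Unambiguous | polynomial in $\kappa$ | One state and one Gaussian per class |
| Bounded | $2^{\Theta(\kappa)}$ | Several separate one-state variants per class |
| Polynomial | $T^{\Theta(\kappa)}$ | Left-right chains with one Gaussian per state |
| Exponential | $2^{\Theta(\kappa T)}$; NP-hard for a fixed $\kappa$ | A self-loop state with two Gaussians; the phone loop |

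The five-state digit topology used by Do and Artières belongs to the third row when each state has one Gaussian. Adding a second Gaussian moves it to the fourth row. Phone recognition belongs to the fourth row already with one state and one Gaussian per phone.

## 6. Conclusion

With observed alignments, $\kappa$ bounds the number of training iterations. With hidden alignments it becomes an exponent, whose base is the number of alignments. Under Gap-ETH this dependence is optimal for every binary architecture, and it divides Gaussian classification topologies into four classes. Unless P = NP, no change to the stopping rule of a bundle method can give global accuracy in time polynomial in $\kappa$ and the input on an ambiguous topology.

These are worst-case results in which the feature dimension grows, and they are consistent with the good behavior of local methods on real data. The constants in the upper and lower exponents are not matched. Theorem 5.1 uses a baseline model as the center of the regularizer, while Theorem 4.1 needs none. Whether the exponent $1/\gamma$ is optimal for learners with unrestricted output remains open.
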